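# How Parsimonious Can Sharpness-Aware Minimization Be? An Arcsine Law for the Fraction of SAM Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Parsimonious SAM (PSAM) saves computation by replacing most steps of Sharpness-Aware Minimization (SAM) with gradient steps. We ask how small the fraction of SAM steps can be, over all choices of their timing and radii, before the drift toward flat minima is lost. For full-batch training with learning rate $\eta$ and sharpness $\lambda_1$ satisfying $\eta\lambda_1\le h<1$, the threshold is exactly

$$\theta^*(h)=\frac{2}{\pi}\arcsin\frac{h}{2-h}.$$

Below it, a single smooth loss stalls every schedule, even one that knows the loss. Above it, a rule that applies SAM when the gradient is small follows the gradient flow of $\lambda_1$ on general nonconvex valleys, with constants independent of the dimension. For small $h$, uneven timing at a constant radius attains the fraction $h/\pi$ in the sense of local stability. The even spacing of PSAM needs about 42% more SAM steps, and with fewer it can select an interior eigenvalue.

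**Keywords** Sharpness-Aware Minimization, Parsimonious SAM, Implicit Bias, Lower Bounds, Potential Theory

# Chapter 1. Introduction

SAM [1] evaluates the gradient after a short ascent step, which doubles the cost of training. Its preference for flat minima has a known mechanism. On a quadratic loss, SAM oscillates along the top eigenvector of the Hessian [2, 3]. Near a manifold of minimizers, this oscillation produces a slow descent of the top eigenvalue [3].

Several methods save computation by using SAM only occasionally. Park [4] asked whether SAM is needed at every update and proposed PSAM, whose first phase takes one SAM step in every $n$. The same thesis suggests adaptive scheduling of the radius. Other methods choose the SAM steps by coin flips [5] or by a test on the gradient norm [6]. The analyses in [5, 6] bound the gradient norm or the loss, and [5] interprets a fraction $p$ of SAM steps as a penalty $p$ times as strong. These results do not say whether the mechanism of [2, 3] survives. Gradient steps damp the top eigendirection fastest, so sparse SAM steps may fail to sustain the oscillation.

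In this paper, we determine the least fraction that sustains it. We prove that **(a) below $\theta^*(h)$, every schedule can be made to stall**, and **(b) above $\theta^*(h)$, a threshold rule retains the implicit bias of SAM**. We know of no earlier lower bound that covers all schedules.

Our tools come from the weighted polynomial theory of Mhaskar, Saff and Rakhmanov [7, 8]. We also use the representation of equilibrium measures as mixtures of arcsine laws, due to Buyarov and Rakhmanov [9]. Drawing an algorithm's parameters from an equalizing distribution is an idea from the work on random step sizes; see Altschuler and Parrilo [10] and their references. The paper makes three contributions.

- We reduce an arbitrary schedule to a weighted polynomial and derive a lower bound that allows any adaptive choice of timing and radii (Theorem 3.2.1).
- We identify the eigenvalue that PSAM selects, and show that even spacing is suboptimal among constant-radius patterns (Theorems 3.3.1 and 3.3.2).
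- We propose Threshold PSAM and prove that it matches the lower bound (Theorems 4.2.1 and 4.2.2).

# Chapter 2. Preliminaries

Section 2.1 defines schedules, Section 2.2 defines the losses, and Section 2.3 recalls a classical potential.

**Primitives** The loss is $\mathcal L:\mathbb R^d\to\mathbb R$, the iterates are $w_t$, and $g_t=\nabla\mathcal L(w_t)$. Norms are Euclidean or operator norms. The random variables $U,V$ are independent and uniform on $(0,1)$.

## 2.1 Schedules of SAM Steps

A *schedule* is any sequence of radii $\rho_t\in[0,\rho]$ used in the update

$$w_{t+1}=w_t-\eta\nabla\mathcal L\big(w_t+\rho_t\,g_t/\|g_t\|\big).$$

The radii may be random and may depend on the loss and the trajectory. Step $t$ is a *SAM step* if $\rho_t>0$ and a *GD step* otherwise. If $g_t=0$, we take a GD step. Let $k(t)$ count the SAM steps among the first $t$ steps, which therefore cost $t+k(t)$ gradients.

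Replacing $\mathcal L$ by $\eta\mathcal L$, **we set $\eta=1$ throughout the analysis**. Thus an eigenvalue $\lambda$ stands for $\eta\lambda$.

## 2.2 Valleys of Minimizers

We use a quantitative form of the manifold assumption and the eigengap assumption of [3].

**Definition 2.2.1.** (Valley) Let $0<2\gamma\le h<1$. A loss is an *$(h,\gamma,B)$-valley* if it has a closed smooth submanifold $\Gamma$ of local minimizers with the following properties.

1. Each $w$ within distance $\gamma$ of $\Gamma$ is uniquely $p+x$ with $p\in\Gamma$, $x\perp T_p\Gamma$ and $\|x\|<\gamma$.
2. In this neighborhood, $\mathcal L$ is $C^4$ and $\Pi:w\mapsto p$ is $C^2$. The norms of $D^2\mathcal L$, $D^3\mathcal L$, $D^4\mathcal L$ and $D^2\Pi$ are at most $B$.
3. For $p\in\Gamma$, the Hessian $H(p)$ has kernel $T_p\Gamma$, its nonzero eigenvalues lie in $[\gamma,h]$, and $\lambda_1(p)-\lambda_2(p)\ge\gamma$.

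We write $w_t=p_t+x_t$, let $v_1(p)$ be a unit top eigenvector, and let $\nabla_\Gamma$ denote the gradient along $\Gamma$.

## 2.3 The Arcsine Potential

For $b>0$ and $z\in\mathbb C$, put $\omega=2z/b-1$. It is classical [8] that

$$G_b(z)\triangleq\mathbb E\log\Big|1-\frac{z}{b\cos^2(\pi V)}\Big|=\log\big|\omega+\sqrt{\omega^2-1}\big|,$$

where the branch is chosen so that $G_b\ge0$. The function $G_b$ is continuous, vanishes exactly on $[0,b]$, and is at most $\log(3+4|z|/b)$. Moreover,

$$G_b'(r)=\frac1{\sqrt{r(r-b)}}\quad(r>b),\qquad G_b(-r)=2\operatorname{arsinh}\sqrt{r/b}\quad(r>0).\tag{2.1}$$

# Chapter 3. Proposed Theory

Section 3.1 turns a schedule into a polynomial. Section 3.2 gives the lower bound, and Section 3.3 treats a constant radius.

## 3.1 Motivation

Consider $\mathcal L(w)=\frac12w^\top Hw$, and call $\zeta=\|g_t\|/\rho_t$ the *root* of a SAM step. Define

$$s(\lambda)=\frac{\lambda^2}{1-\lambda},\qquad \ell(s)=2\operatorname{arsinh}\frac{\sqrt s}{2},\qquad a(\theta)=4\tan^2\frac{\pi\theta}{2}.$$

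Direct computation gives

$$1-\lambda=e^{-\ell(s(\lambda))},\qquad \ell'(s)=\frac1{\sqrt{s(s+4)}},\qquad a(\theta^*(h))=s(h).$$

A GD step multiplies the coordinate with eigenvalue $\lambda$ by $1-\lambda$. A SAM step multiplies it by $1-\lambda-\lambda^2/\zeta=(1-\lambda)(1-s(\lambda)/\zeta)$. After $t$ steps the multiplier is

$$R_t(\lambda)=e^{-t\ell(s(\lambda))}P_t(s(\lambda)),\qquad P_t(s)=\prod_{j=1}^{k(t)}\Big(1-\frac{s}{\zeta_j}\Big).\tag{3.1}$$

Elapsed time therefore fixes a weight, and each SAM step adds one degree to a polynomial. We will see that if the degree is at most $\theta t$, the weighted polynomial attains its maximum on $[0,a(\theta)]$, wherever its roots lie. To favor the eigenvalue $h$, a schedule needs $a(\theta)\ge s(h)$, that is, $\theta\ge\theta^*(h)$.

## 3.2 A Lower Bound for All Schedules

**Theorem 3.2.1.** *(Below the threshold, every schedule stalls) Let $0<h<1$ and $0<\theta<\theta^*(h)$. There are $\gamma,B,c,C>0$ with the following property. For every integer $T\ge1$ and every $\rho\in(0,\gamma)$, there are an $(h,\gamma,B)$-valley on $\mathbb R^{8T+3}$, with $\Gamma$ a line, and an initial point satisfying*

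$$\|x_0\|\le\rho,\qquad|\langle x_0,v_1\rangle|=\rho/2,\qquad\|\nabla_\Gamma\lambda_1(p_0)\|\ge c.$$

*On this valley, for every $K\ge0$, every schedule with $k(t)\le\theta t+K$ for all $t\le T$ satisfies, for all $t\le T$,*

*(i)* $|\langle x_t,v_1\rangle|\le8\rho T\,e^{CK-ct}$,

*(ii)* $\|p_t-p_0\|\le C\rho^2(1+K+\log T)$.

SAM changes the sharpness by a constant in order $\rho^{-2}$ steps [3]. Over that horizon, Theorem 3.2.1 shows that a budget $\theta t+o(\rho^{-2})$ changes it by only $o(1)$. So in the worst case, a fraction below $\theta^*(h)$ does not weaken the drift proportionally, but removes it. The statement is pathwise, and so covers random and adaptive rules such as those of [5, 6]. The proof is in Section 7.1.1.

## 3.3 Even and Uneven Spacing at a Constant Radius

By PSAM we mean its periodic phase, in which $\rho_t=\rho$ if $n$ divides $t$ and $\rho_t=0$ otherwise. Put

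$$\psi_n(\lambda)=\frac{s(\lambda)}{1+(1-\lambda)^{-n}}.$$

**Theorem 3.3.1.** *(PSAM selects the eigenvalue that maximizes $\psi_n$) Let $n,d\ge2$, and let the loss be quadratic with eigenpairs $(\lambda_i,v_i)$, where $0<\lambda_i<1$. Suppose a single index $i_*$ maximizes $\psi_n(\lambda_i)$. Then for almost every $w_0$, the sequence $(-1)^mg_{mn}$ converges to one of $\pm\rho\,\psi_n(\lambda_{i_*})v_{i_*}$.*

*The function $\psi_n$ increases on $(0,h_n)$ and decreases on $(h_n,1)$, where*

$$\frac{nh_n}{2-h_n}=1+(1-h_n)^n.\tag{3.2}$$

*As $n\to\infty$, $nh_n$ tends to the solution $2.2177\ldots$ of $c=2(1+e^{-c})$.*

PSAM is thus certain to select the top eigenvalue only when $\lambda_1\le h_n$. The proof, in Section 7.1.2, adapts the potential function of [2].

Now allow unequal gaps. A *pattern* $(n_1,\dots,n_k)$ takes a SAM step of radius $\rho$ followed by $n_j-1$ GD steps, cyclically in $j$. Its period is $N=\sum_jn_j$ and its fraction is $k/N$. Along an eigenvector with eigenvalue $h$, the normalized roots $b_j=\zeta_j/s(h)$ obey

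$$b_{j+1}=(1-h)^{n_j}|1-b_j|.\tag{3.3}$$

These maps are contractions of $[0,1]$, so (3.3) has a unique $k$-periodic solution, and it lies in $(0,1)$. We say that the pattern *holds* $h$ if the corresponding orbit is linearly stable, with all multipliers inside the unit circle, on every quadratic with eigenvalues $h=\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$.

**Theorem 3.3.2.** *(Timing alone attains the constant $1/\pi$) Every pattern that holds $h$ has fraction at least $\theta^*(h)$. For every $\varepsilon>0$ and all sufficiently small $h$, some pattern with fraction at most $(1+\varepsilon)h/\pi$ holds $h$.*

Since $\theta^*(h)\sim h/\pi$, the two bounds match as $h\to0$. Even spacing loses the factor $\pi/2.2177\ldots\approx1.42$. The proof is in Section 7.1.3.

# Chapter 4. Proposed Framework

We now reach the threshold for every $h\in(0,1)$, using the radius as well as the timing.

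## 4.1 Motivation

By (3.1), we should control the roots directly. The radius $\|g_t\|/\zeta$ produces the root $\zeta$, and this radius is admissible once $\|g_t\|\le\rho\zeta$. We can take GD steps until that happens. The number of GD steps then adjusts itself to balance the growth caused by the SAM steps, and the eigendirection that withstands the most GD steps survives.

We draw the roots from the distribution under which all eigenvalues in $(0,h]$ tie. A small shift $\delta>0$ breaks the tie in favor of the largest:

$$\zeta=\delta+4\tan^2\!\Big(\frac{\pi\theta^*(h)\,U}{2}\Big)\cos^2(\pi V).\tag{4.1}$$

## 4.2 Method

We display the learning rate in the algorithm.

> **Algorithm 1** Threshold PSAM
>
> **Require:** learning rate $\eta$, maximal radius $\rho$, thresholds $\zeta_1,\zeta_2,\dots$
>
> Set $j=1$. For $t=0,1,2,\dots$, compute $g_t$ and do the following.
>
> - If $\eta\|g_t\|>\rho\zeta_j$, set $w_{t+1}=w_t-\eta g_t$. ▷ GD step
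> - Otherwise, set $w_{t+1}=w_t-\eta\nabla\mathcal L(w_t+\eta g_t/\zeta_j)$ and increase $j$ by one. ▷ SAM step

The rule applies SAM when the gradient is small, whereas the rule of [6] applies it when the gradient is large.

**Theorem 4.2.1.** *(Random thresholds select the top eigenvalue) Let $0<\gamma\le h<1$ and $\theta^*(h)<\theta<1$. For sufficiently small $\delta$, draw the thresholds independently from (4.1). Take any positive definite quadratic with $\lambda_1\in[\gamma,h]$, and any $w_0$ not orthogonal to its top eigenspace. Almost surely, $\lim k(t)/t<\theta$, and the angle between $g_t$ and the top eigenspace tends to zero exponentially.*

On a general valley we use finite lists of thresholds, obtained as typical samples from (4.1).

**Theorem 4.2.2.** *(Above the threshold, the implicit bias of SAM is retained) Fix $h,\gamma,B$, a horizon $T_0>0$, and $\theta\in(\theta^*(h),1)$. There are $\kappa,c,C,\rho_0>0$, finitely many threshold lists, and a rule that picks a list from any estimate of $\lambda_1(p_t)$ with error at most $\kappa$, such that the following holds.*

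*Run Algorithm 1 on any $(h,\gamma,B)$-valley, in any dimension, picking a new list whenever the previous one is used up. Suppose $\rho\le\rho_0$, $\|x_0\|\le\rho$ and $|\langle x_0,v_1(p_0)\rangle|\ge\rho^{3/2}$. Then*

*(i)* $k(t)\le\theta t+C\log(1/\rho)$ *for all $t$,*

*(ii)* $\|p_t-\Phi(\tau_t)\|\le C\rho$ *for all $t\le T_0/\rho^2$.*

*Here $\Phi$ solves $\dot\Phi=-\nabla_\Gamma\lambda_1(\Phi)$ with $\Phi(0)=p_0$. The clock $\tau_t\ge0$ is nondecreasing and satisfies*

$$c\rho^2\big(t-C\log(1/\rho)\big)\le\tau_t\le C\rho^2t.$$

The constants do not depend on the dimension, so the theorem applies to the losses and initial points of Theorem 3.2.1. On those instances, within order $\rho^{-2}$ steps, the sharpness can be lowered by a constant if $\theta>\theta^*(h)$ and by only $o(1)$ if $\theta<\theta^*(h)$. The proofs are in Sections 7.1.4 and 7.1.5.

**Computational Cost** The algorithm uses at most $1+\theta$ gradients per step in the long run. The infimum over schedules that sustain the drift on all valleys is therefore $1+\theta^*(h)$.

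**Remarks on the estimate** Only the initial sharpness has to be supplied. During the first $O(\log(1/\rho))$ steps, $\lambda_1$ changes by $O(\rho^2\log(1/\rho))$. Afterwards, Lemma 7.1.4 and Step 2 of Section 7.1.5 give

$$\langle g_{t+1},g_t\rangle/\|g_t\|^2=1-\lambda_1-\beta_t\lambda_1^2+O(\rho),\qquad\beta_t=\rho_t/\|g_t\|.$$

This determines $\lambda_1$ to accuracy $O(\rho)$ without extra gradients.

# Chapter 5. Numerical Comparison

Table 5.1 evaluates our formulas. It does not report training experiments.

Table 5.1: The largest $\eta\lambda_1$ at which PSAM is certain to select the top eigenvalue, and the optimal fraction at that value.

| Period $n$ | $h_n$ | PSAM fraction $1/n$ | Optimal fraction $\theta^*(h_n)$ |
|---|---|---|---|
| 2 | 0.704 | 0.500 | 0.366 |
| 5 | 0.362 | 0.200 | 0.142 |
| 20 | 0.105 | 0.050 | 0.035 |

The experiments in [4] use $n=20$. On a quadratic whose spectrum is dense around $0.105/\eta$, full-batch PSAM with that period selects an eigenvalue near $0.105/\eta$, even if the top eigenvalue is nine times larger.

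# Chapter 6. Concluding Remark

The least fraction of SAM steps that sustains the descent of the top Hessian eigenvalue is $\frac2\pi\arcsin\frac{h}{2-h}$, where $h$ bounds $\eta\lambda_1$. One equilibrium measure yields both the lower bound and the algorithm.

The results concern full-batch updates without momentum and with $\eta\lambda_1<1$. Mini-batch noise can re-excite the top direction, so the lower bound does not contradict the experiments of [4]. The threshold is a worst case over losses whose dimension is proportional to the horizon. It separates zero drift from positive drift, and we do not optimize the speed of the drift. Whether a constant radius can attain $\theta^*(h)$ at a fixed $h$ remains open.

# Chapter 7. Supplementary Materials

## 7.1 Proofs of Theorems

### 7.1.1 Proof of Theorem 3.2.1

For $\theta\in(0,1)$, let $\xi=a(\theta U)\cos^2(\pi V)$ and $W_\theta(z)=\mathbb E\log|1-z/\xi|$.

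**Lemma 7.1.1.** *The function $W_\theta$ is finite, continuous and nonnegative on $\mathbb C$. It satisfies $\theta W_\theta(s)=\ell(s)$ for $0\le s\le a(\theta)$, and $\theta W_\theta(s)<\ell(s)$ for $s>a(\theta)$.*

*Proof.* The positive part of $\log|1-z/\xi|$ is integrable because $\log\xi$ is. Conditioning on $U$ gives

$$\theta W_\theta(z)=\int_0^\theta G_{a(u)}(z)\,du.$$

The first claims follow from Section 2.3 by dominated convergence.

Substituting $b=a(u)$ gives $du=2\,db/(\pi\sqrt b\,(b+4))$. By (2.1) and Tonelli's theorem,

$$\int_0^1G_{a(u)}(s)\,du=\int_0^s\frac{2}{\sqrt r}\int_0^r\frac{db}{\pi(b+4)\sqrt{b(r-b)}}\,dr=\int_0^s\frac{dr}{\sqrt{r(r+4)}}=\ell(s).$$

Here the inner integral equals $1/(2\sqrt{r+4})$, as the substitution $b=r\sin^2\phi$ shows. Hence $\ell(s)-\theta W_\theta(s)=\int_\theta^1G_{a(u)}(s)\,du$. This is zero for $s\le a(\theta)$ and positive otherwise. □

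**Lemma 7.1.2.** *Let $t,K\ge0$, and let $P$ be a polynomial of degree at most $\theta t+K$ with $|P|\le Me^{t\ell}$ on $[0,a(\theta)]$. Then $|P(z)|\le Me^{(\theta t+K)W_\theta(z)}$ for all $z\in\mathbb C$.*

*Proof.* This is the Bernstein–Walsh argument [7, 8]. Off $[0,a(\theta)]$, the function $W_\theta$ is harmonic, and it equals $\log|z|+O(1)$ at infinity. So $\log|P|-(\theta t+K)W_\theta$ is subharmonic there and bounded above near infinity. By Lemma 7.1.1, it is upper semicontinuous and at most $\log M$ on the interval. The maximum principle gives the claim. □

**The loss.** Write $a=a(\theta)$ and $W=W_\theta$. Since $a<s(h)$, Lemma 7.1.1 lets us choose $\sigma,c>0$ such that $a+\sigma<s(h)$ and, with $z_*=s(h)+\mathrm i\sigma$,

$$2\sigma+\ell(\sigma)+\theta W(z_*-\sigma)-\ell(s(h))\le-c.\tag{7.1}$$

Let $J=\{\lambda\in(0,1):\sigma\le s(\lambda)\le a+\sigma\}$, and write $J=[m-r,m+r]\subset(0,h)$. Choose $\kappa>0$ so small that $h-2\kappa>\max J$ and, for all $\lambda,\lambda'\in[h-2\kappa,h]$,

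$$1-\lambda'\le e^\sigma(1-h),\qquad\Big|\frac{\lambda\lambda'}{1-\lambda'}-s(h)\Big|\le\sigma^2.\tag{7.2}$$

Put $\Lambda(y)=h-\kappa+\kappa\sin y$ and $\mu_i=m+r\cos\frac{\pi i}{8T}$, and define

$$\mathcal L(y,u,z)=\tfrac12\Lambda(y)u^2+\tfrac12\sum_{i=0}^{8T}\mu_iz_i^2.$$

This is a valley with $\Gamma$ the $y$-axis and $\lambda_1=\Lambda$, and its constants $\gamma,B$ do not depend on $T$. Start from $y=0$, $u=\rho/2$ and $z_i=\rho/(8T)$. The initial conditions in the theorem hold once we decrease $c$ to at most $\kappa$.

**The lower coordinates bound the polynomial.** Each coordinate $v$ among $u,z_0,\dots,z_{8T}$ is updated as $v^+=(1-\lambda)v-\lambda\rho_te$, for some $\lambda\in(0,1)$ and $|e|\le1$. Hence all of them stay in $[-\rho,\rho]$.

Formula (3.1) holds exactly for the $z_i$, with the roots realized along the trajectory. Therefore $|R_t(\mu_i)|\le8T$ for all $i$. Now $R_t(m+r\cos\phi)$ is an even trigonometric polynomial of degree at most $2T$, and every $\phi\in[0,\pi]$ is within $\pi/(16T)$ of a node. Bernstein's inequality $\|f'\|_\infty\le(\deg f)\|f\|_\infty$ gives

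$$\max_J|R_t|\le8T+\frac\pi8\max_J|R_t|,\qquad\text{so}\qquad\max_J|R_t|\le16T.$$

The function $\ell$ is concave with $\ell(0)=0$, hence subadditive. Thus $|P_t(s+\sigma)|\le16Te^{t\ell(\sigma)}e^{t\ell(s)}$ on $[0,a]$. By Lemma 7.1.2,

$$|P_t(z_*)|\le16T\exp\big(t\ell(\sigma)+(\theta t+K)W(z_*-\sigma)\big).\tag{7.3}$$

**The polynomial bounds the top coordinate.** Let $(\tilde y,\tilde u,\tilde z)$ be the perturbed point of a step, and put $\lambda=\Lambda(y)$ and $\lambda'=\Lambda(\tilde y)$. A GD step multiplies $u$ by $1-\lambda'$. A SAM step multiplies it by

$$1-\lambda'(1+\lambda/\zeta)=(1-\lambda')(1-s'/\zeta),\qquad s'=\frac{\lambda\lambda'}{1-\lambda'}.$$

By (7.2), $|\zeta-s'|\le|\zeta-s(h)|+\sigma^2\le(1+\sigma)|\zeta-z_*|$. Hence

$$|u_t|\le\frac\rho2\,e^{2\sigma t}(1-h)^t|P_t(z_*)|.$$

With (7.1) and (7.3), this proves (i).

Finally, $y_{t+1}-y_t=-\frac12\Lambda'(\tilde y_t)\tilde u_t^2$ and $\tilde u_t=(u_t-u_{t+1})/\Lambda(\tilde y_t)$. The total movement of $y$ is therefore at most a constant times

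$$\sum_{t\le T}u_t^2\le\rho^2\sum_{t\ge0}\min\{1,8Te^{CK-ct}\}^2=O\big(\rho^2(1+K+\log T)\big).$$

This proves (ii). □

### 7.1.2 Proof of Theorem 3.3.1

Work in the eigenbasis. Put $A=\operatorname{diag}((1-\lambda_i)^n)$ and $Q=A\operatorname{diag}(s(\lambda_i))$. The sequence $u_m=(-1)^mg_{mn}/\rho$ obeys

$$u^+=Qu/\|u\|-Au.$$

This map is analytic on the connected set $\mathbb R^d\setminus\{0\}$, and its Jacobian tends to $-A$ at infinity. Its Jacobian is therefore invertible almost everywhere, so preimages of null sets are null. Hence, for almost every $w_0$, we have $u_{m,i_*}\ne0$ for all $m$.

Let $\mathcal J(u)=\frac12u^\top Q^{-1}(I+A)u-\|u\|$. Then $\Delta\triangleq u^+-u=-Q\nabla\mathcal J(u)$. Since $-\|u\|$ is concave,

$$\mathcal J(u^+)\le\mathcal J(u)-\tfrac12\Delta^\top Q^{-1}(I-A)\Delta.$$

As $\mathcal J$ is coercive, $u_m$ is bounded and $\Delta_m\to0$. In coordinates,

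$$\Delta_i=(1+A_{ii})\big(\psi_n(\lambda_i)-\|u\|\big)\frac{u_i}{\|u\|}.\tag{7.4}$$

Some coordinate has $|u_i|/\|u\|\ge d^{-1/2}$, so $\|u_m\|$ approaches the finite set $\{\psi_n(\lambda_i)\}$. Its increments tend to zero, so it converges to one element of that set.

If the limit were below $\psi_n(\lambda_{i_*})$, then (7.4) would make $|u_{m,i_*}|$ grow geometrically, contradicting boundedness. So the limit is $\psi_n(\lambda_{i_*})$. By (7.4), all other coordinates tend to zero, and $\Delta_m\to0$ makes the sign of $u_{m,i_*}$ eventually constant.

In the variable $\ell=-\log(1-\lambda)$, we have $\psi_n=4\sinh^2(\ell/2)/(1+e^{n\ell})$, and

$$\frac{d}{d\ell}\log\psi_n=\frac{2-\lambda}{\lambda}-\frac{n}{1+(1-\lambda)^n}.$$

This decreases strictly from $+\infty$ to $1-n<0$, which proves unimodality and (3.2). By (3.2), $nh_n$ is bounded, and each of its limit points solves $c=2(1+e^{-c})$. □

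### 7.1.3 Proof of Theorem 3.3.2

On the top axis, the Jacobian of a SAM step is $I-H-\zeta^{-1}H^2(I-v_1v_1^\top)$. The multipliers over one period are therefore $(1-h)^N$ and $R_N(\lambda_i)$ for $i\ge2$. So a pattern holds $h$ exactly when $|R_N|<1$ on $(0,h)$. Periodicity also gives $|R_N(h)|=1$.

If such a pattern had $k/N<\theta^*(h)$, Lemmas 7.1.1 and 7.1.2 with $\theta=k/N$ and $M=1$ would give $|R_N(h)|<1$. This contradiction proves the lower bound. The construction has three steps.

**Step 1: a limiting law for the roots.** Let $X=U^2\cos^2(\pi V)$, the square of an Ullman variable [8]. Put $W_0(r)=\mathbb E\log|1-r/X|=\int_0^1G_{u^2}(r)\,du$. By (2.1),

$$W_0'(r)=r^{-1/2}\arcsin\min\{1,r^{-1/2}\}\qquad(r>0).$$

In particular, $W_0(r)=\pi\sqrt r$ on $[0,1]$.

For small $\delta>0$, set $Y=\delta+(1-2\delta)X$ and $\delta'=\delta/(1-2\delta)$. With $r'=(r-\delta)/(1-2\delta)$,

$$F(r)\triangleq\mathbb E\log|1-r/Y|=W_0(r')-W_0(-\delta').$$

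For $\delta<r\le1$, we have $0<r'\le1+\delta'$ and

$$2rF'(r)-F(r)\ge\big[2r'W_0'(r')-W_0(r')\big]+W_0(-\delta').$$

The bracket is zero for $r'\le1$ and $O(\sqrt{\delta'})$ otherwise. The last term satisfies

$$W_0(-\delta')=\int_0^12\operatorname{arsinh}(\sqrt{\delta'}/u)\,du\ge\tfrac12\sqrt{\delta'}\log(1/\delta').$$

Also $F(1)\to\pi$ as $\delta\to0$. We may therefore fix $\delta$ so that $F(r)/\sqrt r$ has positive derivative on $(\delta,1]$ and $F(1)>\pi/(1+\varepsilon)$.

**Step 2: robustness.** For a probability measure $\mu$ on $[\delta/2,1-\delta/2]$, put $F_\mu(r)=\int\log|1-r/b|\,d\mu(b)$. Put $\omega_h(r)=\ell(rs(h))/\ell(s(h))$, which tends to $\sqrt r$ in $C^1[\delta,1]$ as $h\to0$. We claim that there is a weakly open neighborhood $\mathcal N$ of the law of $Y$ such that, for $\mu\in\mathcal N$ and all small $h$,

$$F_\mu(1)>\frac{\pi}{1+\varepsilon},\qquad F_\mu(r)<F_\mu(1)\,\omega_h(r)\quad(0<r<1).\tag{7.5}$$

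It suffices to check this along sequences in which $\mu$ tends to the law of $Y$ and $h\to0$. Then $F_\mu(1)\to F(1)$, and there are three ranges of $r$.

- On $(0,\delta]$, we have $F_\mu\le0$.
- On $[1-\delta/4,1]$, the ratio $F_\mu/\omega_h$ converges in $C^1$ to $F(r)/\sqrt r$, so it is eventually strictly increasing.
- On $[\delta,1-\delta/4]$, truncating the logarithm from below gives $\limsup\max(F_\mu/\omega_h)\le\max F(r)/\sqrt r<F(1)$.

This proves the claim.

**Step 3: realizing the roots by timing.** Let $Y'=\delta+(1-2\delta)U^2\sin^2(\pi V)$. It has the same law as $Y$, and $Y+Y'<1$. Take many independent samples of $(Y,Y')$ and order each pair as $\alpha\le\beta$, so that $\alpha<1/2$. Replace each pair by a string $\alpha,\beta,\alpha,\dots,\beta,\alpha$ of a common large length, and concatenate the strings. By the law of large numbers, we can obtain a cyclic list $y_1,\dots,y_k$ whose empirical measure lies in $\mathcal N$ and which satisfies $y_j+y_{j+1}<1$ for every $j$.

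Fix this list, and define the positive integers

$$n_j=\Big\lceil\frac1h\log\frac{1-y_j}{y_{j+1}}\Big\rceil.$$

As $h\to0$, we have $(1-h)^{n_j}\to y_{j+1}/(1-y_j)<1$. Hence the periodic solution $b_j$ of (3.3) tends to $y_j$, and its empirical measure $\mu$ lies in $\mathcal N$ for small $h$.

The identity $|R_N(h)|=1$ reads $kF_\mu(1)=N\ell(s(h))$. With $r=s(\lambda)/s(h)$, (7.5) now gives

$$\log|R_N(\lambda)|=k\big(F_\mu(r)-F_\mu(1)\omega_h(r)\big)<0\qquad(0<\lambda<h).$$

So the pattern holds $h$. Finally, $hN/k\to\frac1k\sum_j\log(1/y_j-1)>\pi/(1+\varepsilon)$. □

### 7.1.4 Proof of Theorem 4.2.1

Write $\ell_\lambda=-\log(1-\lambda)$. For $\zeta$ as in (4.1), define

$$\nu(\lambda)=\ell_\lambda^{-1}\,\mathbb E\log|1-s(\lambda)/\zeta|.$$

**Lemma 7.1.3.** *For small $\delta$, the function $\nu$ is continuous and strictly increasing on $[\gamma,h]$. Moreover, $\nu(\gamma)>1/\theta$, and $\nu(\lambda)<\nu(\gamma)$ for $0<\lambda<\gamma$.*

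*Proof.* Take $\delta<s(\gamma)$, and write $W=W_{\theta^*(h)}$ and $s=s(\lambda)$. The expectation equals $W(s-\delta)-W(-\delta)$. For $\delta\le s\le s(h)$, Lemma 7.1.1 gives

$$\nu(\lambda)=\frac1{\theta^*(h)}\Big(1-\frac{\ell(s)-\ell(s-\delta)}{\ell(s)}\Big)-\frac{W(-\delta)}{\ell(s)}.$$

This is strictly increasing in $s$, since $\ell$ is strictly increasing and concave and $W\ge0$. At $\lambda=\gamma$, it tends to $1/\theta^*(h)>1/\theta$ as $\delta\to0$. For $s<\delta$, we have $|1-s/\zeta|<1$, so $\nu(\lambda)<0$. □

Fix such a $\delta$, and put $\nu_i=\nu(\lambda_i)$. GD steps contract $g_t$. SAM steps occur only when $\|g_t\|\le\rho(\delta+s(h))$, and they have bounded multipliers. Hence $g_t$ is bounded and $k(t)\to\infty$. By (3.1) and the strong law of large numbers, almost surely every initially nonzero coordinate satisfies

$$\log|g_{t,i}|=\ell_{\lambda_i}\big(k(t)\nu_i-t\big)+o(t).\tag{7.6}$$

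Boundedness of a top coordinate gives $k(t)\nu_1-t\le o(t)$.

When a GD step is taken, $\|g_t\|>\rho\delta$. Since $\nu_i\le\nu_1$, (7.6) gives $k(t)\nu_1-t\ge-o(t)$ at those times. Each SAM step increases $k(t)\nu_1-t$, because $\nu_1>1$, so this lower bound extends to all times.

Thus $k(t)/t\to1/\nu_1<\theta$. By (7.6), $t^{-1}\log|g_{t,i}|\to\ell_{\lambda_i}(\nu_i/\nu_1-1)$. This limit is zero if $\lambda_i=\lambda_1$ and negative otherwise. □

### 7.1.5 Proof of Theorem 4.2.2

Fix $\delta$ as in Lemma 7.1.3. All thresholds will lie in $[\delta,\delta+s(h)]$. Implied constants depend only on $h,\gamma,B,\theta,T_0$, and $\rho$ is sufficiently small.

**Lemma 7.1.4.** *Let $w=p+x$ with $x$ small, let $0\le\beta\le1/\delta$, and let $w^+=w-\nabla\mathcal L(w+\beta\nabla\mathcal L(w))$. With $H=H(p)$ and $\tilde x=(I+\beta H)x$,*

$$x^+=(I-H-\beta H^2)x+O(\|x\|^2),$$

$$p^+=p-\tfrac12D\Pi(p)\,D^3\mathcal L(p)[\tilde x,\tilde x]+O(\|x\|^3).$$

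*Proof.* Put $\hat x=x+\beta\nabla\mathcal L(w)=\tilde x+O(\|x\|^2)$. Taylor's formula gives

$$w^+=p+(x-H\hat x)-\tfrac12D^3\mathcal L(p)[\tilde x,\tilde x]+O(\|x\|^3).$$

The vector $x-H\hat x$ is normal to $\Gamma$ at $p$. So at the point $p+x-H\hat x$, the map $\Pi$ has value $p$ and derivative $D\Pi(p)+O(\|x\|)$. Expanding $\Pi$ there gives $p^+$, and then $x^+=w^+-p^+$. □

For a list $\zeta_1,\dots,\zeta_M$, put $S_j(\lambda)=\sum_{i\le j}\log|1-s(\lambda)/\zeta_i|$. Call the list *$\varepsilon$-good for $\lambda_1$* if

$$S_j(\lambda)\le j\ell_\lambda\nu(\lambda)+\varepsilon M\quad\text{for all }j\le M,\ \lambda\in[\gamma,h],\tag{7.7}$$

$$S_M(\lambda_1)>M\ell_{\lambda_1}\nu(\lambda_1)-\varepsilon M.\tag{7.8}$$

**Lemma 7.1.5.** *For any $\varepsilon>0$ and $M_0$, there are $\kappa>0$ and finitely many lists of a common length $M\ge M_0$ with the following property. On each subinterval of $[\gamma,h]$ of length at most $2\kappa$, one of the lists is $\varepsilon$-good for every point.*

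*Proof.* Let $f_\tau(\lambda,\zeta)=\log\max\{|1-s(\lambda)/\zeta|,\tau\}$, a continuous function on a compact set. By Dini's theorem, $\mathbb Ef_\tau(\lambda,\zeta)$ decreases to $\ell_\lambda\nu(\lambda)$ uniformly as $\tau\downarrow0$. Fix $\tau$ so that the error is below $\varepsilon/2$.

The uniform strong law for $f_\tau$ shows that an independent sample from (4.1) almost surely satisfies (7.7) for all large $M$. For each fixed $\lambda_1$, the ordinary strong law gives (7.8).

Condition (7.8) is open in $\lambda_1$, so finitely many lists of length at least $M_0$ cover $[\gamma,h]$. Take $2\kappa$ below a Lebesgue number of this cover. Repeating a list preserves (7.7) and (7.8), so we may pass to a common multiple of the lengths. □

**Choice of constants.** By Lemma 7.1.4, a GD step multiplies $\|x\|$ by a factor in $[(1-h)/2,\,1-\gamma/2]$. Also $\gamma\|x\|/2\le\|g\|\le\|x\|$. The test in Algorithm 1 therefore yields a constant $C_0\ge1$, depending only on $h,\gamma,\delta$, such that:

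- $\|x_t\|\le C_0\rho$ at all times;
- $\|x_t\|\ge\rho/C_0$ immediately after a GD step;
- at most $C_0$ GD steps occur in a row.

Let $c_0>0$ be the minimum of $\nu(\lambda')-\nu(\lambda)$ over $\lambda,\lambda'\in[\gamma,h]$ with $\lambda'-\lambda\ge\gamma$. Choose $\varepsilon$, and then the lists of Lemma 7.1.5, so that

$$\gamma c_0\ge3\varepsilon+2\varepsilon\ell_h/\gamma,\qquad\nu(\gamma)-5\varepsilon/\gamma\ge1/\theta,\qquad e^{\varepsilon M}\ge4C_0^2.\tag{7.9}$$

The rule picks a list that is good for every value in $[\gamma,h]$ within $\kappa$ of the estimate.

Call the steps that use one list a *block*. A block has $M$ SAM steps and total length $N\le(C_0+1)M$. Consider a block that starts at $p+x$, and abbreviate $\lambda_1=\lambda_1(p)$, $\nu_1=\nu(\lambda_1)$ and $\ell_1=\ell_{\lambda_1}$. After $t$ of its steps, $j$ of which are SAM steps, Lemma 7.1.4 gives

$$p_t=p+O(\|x\|^2),\quad x_t=R_t(H(p))x+O(\|x\|^2),\quad\log|R_t(\lambda)|=S_j(\lambda)-t\ell_\lambda.\tag{7.10}$$

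**Step 1: blocks are not too long.** We claim that

$$N\le M\nu_1+2\varepsilon M/\gamma.\tag{7.11}$$

This is clear if the block has no GD step. Otherwise, apply (7.10) just after its last GD step. There $\|x_t\|\ge\rho/C_0$, so some nonzero eigenvalue $\lambda$ has $|R_t(\lambda)|\ge1/(2C_0^2)\ge e^{-\varepsilon M}$. Using (7.7), $\nu(\lambda)\le\nu_1$ and $\ell_\lambda\ge\gamma$, we get $t\le j\nu_1+2\varepsilon M/\gamma$. Since $N=t+M-j$ and $\nu_1>1$, the claim follows.

**Step 2: alignment.** For every other nonzero eigenvalue $\lambda$, inequalities (7.7)–(7.9) and (7.11) give

$$\log\frac{|R_N(\lambda_1)|}{|R_N(\lambda)|}\ge M\ell_\lambda\big(\nu_1-\nu(\lambda)\big)+(\ell_1-\ell_\lambda)(M\nu_1-N)-2\varepsilon M\ge\varepsilon M\ge\log4.$$

Moreover, $|R_N(\lambda_1)|$ is bounded below by a positive constant, by (7.8).

Let $\alpha=|\langle x,v_1(p)\rangle|$, and let $\phi$ be the norm of the rest of $x$ divided by $\alpha$. By the eigengap, $v_1v_1^\top$ is Lipschitz in $p$. If $\phi\le\rho^{-1/2}$, then (7.10) shows that at the end of the block

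$$\alpha^+=|R_N(\lambda_1)|\,\alpha\,\big(1+O(\rho^{1/2})\big),\qquad\phi^+\le\phi/2+O(\rho).\tag{7.12}$$

The condition $\phi\le\rho^{-1/2}$ holds initially and is preserved. After $O(\log(1/\rho))$ blocks, we have $\phi=O(\rho)$, while $\alpha$ is still at least a fixed power of $\rho$. From then on, the component of $x_t$ orthogonal to $v_1(p_t)$ is $O(\rho^2)$ at every step.

**Step 3: the budget.** Consider a later block. If it has no GD step, then $\log|R_N(\lambda_1)|\ge M\ell_1(\nu_1-1)-\varepsilon M\ge\log4$, so $\alpha^+\ge2\alpha$.

If it has a GD step, the top component just after the last one is at least $\rho/(2C_0)$. Up to an additive error $O(\rho^2)$, the remaining $M-j$ steps multiply its size by

$$\exp\big(S_M(\lambda_1)-S_j(\lambda_1)-(M-j)\ell_1\big)\ge e^{-2\varepsilon M},$$

where we used (7.7), (7.8) and $\nu_1>1$. Hence $\alpha^+\ge\rho e^{-3\varepsilon M}$.

Combining the two cases, there is a time $t_0=O(\log(1/\rho))$ after which every block starts with $\alpha\ge\rho e^{-3\varepsilon M}$. For these blocks, (7.12) and $\alpha^+\le C_0\rho$ give $|R_N(\lambda_1)|\le e^{4\varepsilon M}$. Then (7.8) and (7.9) give

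$$N\ge M(\nu_1-5\varepsilon/\gamma)\ge M/\theta.$$

This proves (i).

**Step 4: the drift.** Now let $t$ count all steps. The map $D\Pi(p)$ is the orthogonal projection onto $T_p\Gamma$. First-order eigenvalue perturbation therefore gives

$$\nabla_\Gamma\lambda_1(p)=D\Pi(p)\,D^3\mathcal L(p)[v_1,v_1].$$

By Definition 2.2.1, this field is bounded and Lipschitz, with constants independent of the dimension. For $t\ge t_0$, Step 2 and Lemma 7.1.4 give

$$p_{t+1}=p_t-\tfrac12\tilde\alpha_t^2\,\nabla_\Gamma\lambda_1(p_t)+O(\rho^3),\qquad\tilde\alpha_t=\big(1+\beta_t\lambda_1(p_t)\big)|\langle x_t,v_1(p_t)\rangle|.$$

Set $\tau_t=\frac12\sum_{t_0\le i<t}\tilde\alpha_i^2$. Each step adds $O(\rho^2)$ to the clock, and each block adds at least $\frac12\rho^2e^{-6\varepsilon M}$. This gives the stated bounds on $\tau_t$.

The first $t_0$ steps move $p_t$ by $O(\rho^2\log(1/\rho))$. The later steps form an Euler scheme for $\Phi$ with step size $O(\rho^2)$ and local error $O(\rho^3)$. Over $T_0/\rho^2$ steps, the discrete Grönwall inequality bounds the total error by $O(\rho)$. This proves (ii). □
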